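# Sharp convergence orders of full-memory splitting iteration methods with several preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract** For complex symmetric and more general linear systems, we study the splitting iteration that applies one of $m$ fixed preconditioners per step and determines the coefficients of all its search directions jointly. No preconditioner has to give a convergent method by itself. When the preconditioners are used in sweeps, the minimum residual variant converges from every initial guess exactly when the origin lies outside the *joint* field of values of the preconditioned matrices. If $1/\kappa$ is the normalized distance, a fixed residual reduction takes $O(\kappa\log2\kappa)$ sweeps, or $O(\sqrt m\,\kappa)$ steps in mean square in random order. Minimizing one step at a time may take order $\kappa^2$ steps. For the Galerkin variant with a sectorial matrix and sectorial preconditioners, we find the exact worst-case exponent of a joint condition number $\kappa$. For complex symmetric matrices with positive definite real part and positive semi-definite imaginary part, and two real positive semi-definite preconditioners, the order is $\kappa$ for strict alternation but $\kappa^{2/3}$ for random order. Examples attain all these orders in $\kappa$, including the logarithm.

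**Keywords** Complex symmetric matrix · Splitting iteration method · Minimum residual technique · Variable preconditioning · Joint field of values · Convergence property

**Mathematics Subject Classification (2010)** 65F10 · 65F08 · 15A60

## 1 Introduction

This paper concerns the iterative solution of the nonsingular system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n. \tag{1}$$

The motivating case is the complex symmetric matrix

$$A=W+\iota T,\qquad \iota=\sqrt{-1}, \tag{2}$$

with $W$ real symmetric positive definite and $T$ real symmetric positive semi-definite.

Bai, Benzi and Chen [2] modified the Hermitian and skew-Hermitian splitting (HSS) method [3] so that only the real matrices $\alpha I+W$ and $\alpha I+T$, $\alpha>0$, have to be inverted. Following [21], Zhang, Yang and Wu [22] equipped this MHSS method with two complex step lengths:

$$x^{(k+\frac12)}=x^{(k)}+\lambda_k(\alpha I+W)^{-1}r^{(k)},\qquad x^{(k+1)}=x^{(k+\frac12)}-\iota\theta_k(\alpha I+T)^{-1}r^{(k+\frac12)}. \tag{3}$$

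Here $r$ denotes the residual, and each parameter minimizes the norm of the next residual. The analysis of this minimum residual MHSS (MRMHSS) method addresses two questions: are the parameters jointly optimal, and when and how fast do the two half-steps converge together? Its rate estimate, like the one for the two-dimensional technique of Beik, Benzi and Najafi-Kalyani [5], is a product of one-step bounds of Elman type [9]. Such a bound needs one preconditioner that succeeds alone.

Determining all the parameters jointly leads to the flexible generalized conjugate residual (GCR) and flexible conjugate gradient (CG) methods [1, 16]. The rate estimates known to us for these methods either repeat a one-step bound or treat the preconditioners as perturbations of a fixed one. See [16] and, for flexible GMRES, the recent Elman-type bound of Güttel and Nyman [12]. Knyazev and Lashuk [13] proved that flexible CG can be as slow as steepest descent if every step may use a new preconditioner. Much better orders are known for a single fixed preconditioner, from the field of values [4] or from the angle occupied by the eigenvalues [7]. Multipreconditioned methods [6, 11] apply several preconditioners within each step, and so differ from (3).

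We determine the worst-case orders for a fixed finite family of preconditioners that are used one at a time and need only be effective *together*. Theorem 1 treats the minimum residual condition under a hypothesis that is also necessary for convergence. Theorem 2 treats the Galerkin condition for sectorial matrices and sectorial preconditioners, with no commutativity assumption. Theorem 3 shows that both are sharp in the condition number. Even with two preconditioners, the order of use can change the *exponent* of the condition number. The known gap between cyclic and random coordinate descent [20], in contrast, is a factor depending on the number of coordinates.

We write $(x,y)=y^*x$, and $\|\cdot\|$ is the Euclidean or spectral norm. The Hermitian part and the field of values of $B$ are $\mathcal H(B)$ and $\mathcal F(B)$, and $\preceq$ is the semi-definite order. Exact arithmetic is assumed, and $0<\varepsilon\le\frac12$. Section 2 describes the method, Section 3 proves the convergence estimates, Section 4 constructs the worst cases, and Section 5 concludes.

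## 2 The full-memory splitting iteration method

Let $P_1,\dots,P_m\in\mathbb C^{n\times n}$ be preconditioners, acting as approximate inverses and possibly singular. Put $G_j=AP_j$. In (3) we have $m=2$ and

$$P_1=(\alpha I+W)^{-1},\qquad P_2=(\alpha I+T)^{-1}. \tag{4}$$

We begin with two corrections to [22], which motivate what follows.

First, the parameters in (3) are in general not jointly optimal, contrary to [22, Theorem 1]. Take $W=\operatorname{diag}(1,2)$ and $T=I$. Each $G_j$ is diagonal with distinct nonzero entries, so suitable $\lambda_0,\theta_0$ annihilate both components of the residual. Now let $r$ have two nonzero components. A minimum residual step produces a nonzero vector orthogonal to $G_jr$, and this vector again has two nonzero components. Hence (3) never terminates.

Second, the condition $0\notin\mathcal F(G_1)\cap\mathcal F(G_2)$ of [22, Theorem 2] is sufficient for convergence but not necessary. The relevant set is the joint field of values

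$$\mathcal F(G_1,\dots,G_m)=\{((G_1y,y),\dots,(G_my,y)):\|y\|=1\}\subset\mathbb C^m .$$

Multiplying $P_j$ by a nonzero scalar changes none of the iterations considered here. By compactness, the origin lies outside this set if and only if, after scaling and for some $\kappa\ge1$,

$$\|G_j\|\le1\quad(1\le j\le m),\qquad \frac1m\sum_{j=1}^m|(G_jy,y)|\ge\frac{\|y\|^2}{\kappa}\quad(y\in\mathbb C^n). \tag{5}$$

**Proposition 1** *The MRMHSS method converges for every initial guess if and only if $0\notin\mathcal F(G_1,G_2)$. Under (5),*
$$\|r^{(k+1)}\|^2\le\Big(1-\frac{2}{5\kappa^2}\Big)\|r^{(k)}\|^2 .$$

*Proof* If $(G_1r,r)=(G_2r,r)=0$, both step lengths vanish and the residual $r$ never changes. Conversely, assume (5). Let $r,r',r''$ be the three residuals of one iteration, and put $a_1=\|r-r'\|$ and $a_2=\|r'-r''\|$. Since $r'\perp G_1r$ and $r''\perp G_2r'$,
$$|(G_1r,r)|\le a_1\|r\|,\qquad |(G_2r,r)|\le|(G_2r',r')|+2a_1\|r\|\le(a_2+2a_1)\|r\|.$$
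Thus $4\|r\|^2/\kappa^2\le(3a_1+a_2)^2\le10(a_1^2+a_2^2)=10(\|r\|^2-\|r''\|^2)$. □

To see that the two conditions differ, take
$$W=\begin{pmatrix}1&0\\0&100\end{pmatrix},\qquad T=\begin{pmatrix}2&10\\10&100\end{pmatrix},\qquad B=TW^{-1}.$$
Then $B+B^{-1}=3I$, so at $\alpha=0$ we have $G_1=I+\iota B$ and $G_2=(3+\iota)I-B$. The ellipse $\mathcal F(B)$ has center $1.5$ and minor semi-axis $4.95$. Hence the origin is interior to both $\mathcal F(G_1)$ and $\mathcal F(G_2)$. However, $G_2-\iota G_1=3I$, so $0\notin\mathcal F(G_1,G_2)$. By continuity, both facts persist for small $\alpha>0$.

Under (5) alone, one-step minimization can need order $\kappa^2$ steps. For example, let $G_1=G_2=\operatorname{diag}(e^{\iota\vartheta},e^{-\iota\vartheta})$ with $\cos\vartheta=1/\kappa$. Starting from $r=(1,1)^T$, each step multiplies the residual norm by $\sin\vartheta$.

We therefore determine all the parameters jointly. From now on, one *step* is one application of one preconditioner.

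**Method 1** (The full-memory splitting iteration method) Given $x_0$, set $r_0=b-Ax_0$ and $V_0=\{0\}$. For $t=0,1,2,\dots$

1. choose $j(t)\in\{1,\dots,m\}$, compute $d_t=P_{j(t)}r_t$, and set $V_{t+1}=V_t+\operatorname{span}\{d_t\}$;
2. find $x_{t+1}\in x_0+V_{t+1}$ such that $r_{t+1}=b-Ax_{t+1}$ satisfies
$$r_{t+1}\perp AV_{t+1}\quad\text{(MR variant)}\qquad\text{or}\qquad r_{t+1}\perp V_{t+1}\quad\text{(Galerkin variant)}.$$

A *sweep* is a block of consecutive steps in which every index occurs at least once. The order within sweeps is arbitrary and may be chosen adaptively. *Random order* means that the $j(t)$ are independent and uniformly distributed.

**Remark 1** The algorithm is not new. The MR variant is flexible GCR. The Galerkin variant is well defined when $0\notin\mathcal F(A)$, and it is untruncated flexible CG when $A$ is Hermitian positive definite. A step needs one product with $A$ and the update of a projected system. It needs no spectral information and no weights for the $P_j$.

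## 3 The convergence property of the full-memory splitting iteration method

We first treat the MR variant, starting from its standard orthogonality relations.

**Lemma 1** *In the MR variant, for $s<t$,*
$$(G_{j(s)}r_s,r_t)=0,\qquad \|r_s-r_t\|^2=\|r_s\|^2-\|r_t\|^2 .$$
*Moreover, $r_s-r_t$ is orthogonal to every $r_l$ with $l\ge t$. In particular, residual differences over non-overlapping time intervals are orthogonal.*

*Proof* Both $G_{j(s)}r_s$ and $r_s-r_t$ belong to $AV_t$, and $r_l\perp AV_t$ for $l\ge t$. □

**Theorem 1** *Consider the MR variant. If $0\in\mathcal F(G_1,\dots,G_m)$, some nonzero initial residual never changes, whatever the order. If (5) holds, then:*

*(a) any $k$ consecutive sweeps, leading from time $s$ to time $s'$, give*
$$\|r_{s'}\|^2\le\frac{\kappa\,(2+\log_2k)}{k}\,\|r_s\|^2;$$

*(b) in random order, for all $s\ge0$ and $N\ge1$,*
$$\mathbb E\|r_{s+N}\|^2\le\frac{\sqrt{2m}\,\kappa}{N}\,\mathbb E\|r_s\|^2 .$$

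*Hence a reduction by $\varepsilon$ takes $O(\kappa\log(2\kappa)\log\varepsilon^{-1})$ sweeps, or $O(\sqrt m\,\kappa\log\varepsilon^{-1})$ random steps in mean square.*

*Proof* If $r_0\perp G_jr_0$ for all $j$, induction gives $r_t=r_0$ for all $t$. Now assume (5) and put $R=\|r_s\|$.

(a) Let $s=s_0<s_1<\dots<s_k=s'$ delimit the sweeps. Fix $j$, and choose $t_i\in[s_{i-1},s_i)$ with $j(t_i)=j$. Set
$$u_i=r_{t_i}-r_{s_i}\quad(1\le i\le k),\qquad v_l=r_{s_l}-r_{s_{l+1}}\quad(1\le l<k),\qquad v_k=r_{s_k}.$$
By Lemma 1, each of the families $\{u_i\}$ and $\{v_l\}$ is orthogonal, with sum of squared norms at most $R^2$. Also $(G_jr_{t_i},r_{s_i})=0$ and $r_{s_i}=\sum_{l\ge i}v_l$. So there are unimodular numbers $\omega_i$ with
$$\sum_{i=1}^k|(G_jr_{s_i},r_{s_i})|=\sum_{i\le l}(G_j\omega_iu_i,v_l). \tag{6}$$

Classify the pairs $i<l$ by the highest binary digit in which $i-1$ and $l-1$ differ, and let the pairs $i=l$ form one more class. There are at most $2+\log_2k$ classes. Each is a union of products $I\times J$ in which the sets $I$ are pairwise disjoint, and so are the sets $J$. By orthogonality and the Cauchy–Schwarz inequality, one class contributes in modulus at most
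$$\sum_{I\times J}\Big\|\sum_{i\in I}\omega_iu_i\Big\|\,\Big\|\sum_{l\in J}v_l\Big\|\le R^2 .$$
Average (6) over $j$, and use (5) and $\|r_{s_i}\|\ge\|r_{s'}\|$. This gives $k\|r_{s'}\|^2/\kappa\le(2+\log_2k)R^2$.

(b) For $s\le t<s+N$, let $g_t=(G_{j(t)}r_t,r_t)$. If the index $j(t)$ already occurred in $[s,t)$, let $\tau$ be its latest occurrence and put $c_t=r_t-r_\tau$. Otherwise put $c_t=r_t$. In both cases Lemma 1 gives
$$g_t=(G_{j(t)}c_t,\;r_t-r_{t+1}). \tag{7}$$
Telescoping separately for each index gives $\sum_t\|c_t\|^2\le2mR^2$. Also $\sum_t\|r_t-r_{t+1}\|^2\le R^2$. Hence $\sum_t|g_t|\le\sqrt{2m}\,R^2$. Since $j(t)$ is independent of $r_t$, (5) yields
$$\mathbb E|g_t|\ge\kappa^{-1}\mathbb E\|r_t\|^2\ge\kappa^{-1}\mathbb E\|r_{s+N}\|^2,$$
and (b) follows by summation.

For the last assertion, choose $k$ or $N$ so that the factor is at most $1/4$, and repeat. □

The dyadic estimate of (6) is the classical bound for triangular truncation, which also underlies Oswald's analysis of SOR [17]. Subtracting the previous direction in (7) is in the spirit of Popov's method [18].

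**Remark 2** Part (b) needs only bounded memory. At step $t$, minimize the residual over $x_t$ plus the span of $d_t$ and of the vectors $d_\tau$ and $x_t-x_\tau$, where $\tau$ runs over the latest earlier occurrences of the indices. For the $\tau$ in (7), $r_t$ is then orthogonal to $Ad_\tau$ and $r_\tau-r_t$, while $r_{t+1}$ is orthogonal to $Ad_\tau$, $Ad_t$ and $r_t-r_{t+1}$. The proof of (b) uses nothing else. Thus, whenever MRMHSS converges from every initial guess, five directions and a random order replace the estimate $O(\kappa^2)$ of Proposition 1 by $O(\kappa)$.

We turn to the Galerkin variant. For $0\le\varphi<\pi/2$, call $B$ *$\varphi$-sectorial* if $\mathcal F(B)\subset\{0\}\cup\{z:|\arg z|\le\varphi\}$. In that case $\|v\|_B^2=\operatorname{Re}(Bv,v)$ defines a seminorm, and
$$|(Bu,v)|\le\sec\varphi\,\|u\|_B\|v\|_B . \tag{8}$$
Indeed, if $\mathcal H(B)$ is definite, a congruence reduces $B$ to $I+\iota S$ with $S$ Hermitian and $\|S\|\le\tan\varphi$. The general case follows by a limit.

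We use the following published result.

**Lemma 2** (Crouzeix and Palencia [8]) *If $f$ is analytic near $\mathcal F(\Gamma)$, then $\|f(\Gamma)\|\le(1+\sqrt2)\max_{\mathcal F(\Gamma)}|f|$.*

The next lemma replaces the Pythagorean theorem when orthogonality is one-sided. Feischl [10] proved an inequality of the type of its lower estimate, with some sublinear power of $k$, for inf-sup stable problems. Here we need the precise power.

**Lemma 3** *Let $B$ be $\varphi$-sectorial, $\eta=2\varphi/\pi$ and $C_\varphi=10\sec^2\varphi$. Suppose that $v_1,\dots,v_k$ satisfy $(Bv_l,v_i)=0$ for all $i<l$, or for all $i>l$. Then*
$$\frac1{C_\varphi k^{\eta}}\sum_i\|v_i\|_B^2\le\Big\|\sum_iv_i\Big\|_B^2\le C_\varphi k^{\eta}\sum_i\|v_i\|_B^2 .$$

*Proof* For $\varphi=0$, $B$ is Hermitian and the Pythagorean theorem applies. Let $\varphi>0$. We first show that a $\varphi$-sectorial matrix $\Gamma$ of order $k$, with eigenvalues $\gamma_i$, satisfies
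$$\|\Gamma\|\le10\,k^{\eta}\max_i|\gamma_i| . \tag{9}$$
By adding a small multiple of $I$ and scaling, we may assume that $\mathcal F(\Gamma)$ lies in the open sector and that $\max_i|\gamma_i|=1$. The map $\zeta=z^{1/\eta}$ takes this sector onto the right half-plane. Put $\mu_i=\gamma_i^{1/\eta}$ and
$$q(z)=\prod_{i=1}^k\frac{\zeta-\mu_i}{\zeta+\bar\mu_i}.$$
The characteristic polynomial of $\Gamma$ divides $q$, so $q(\Gamma)=0$. Each factor has modulus at most one, and it differs from $1$ by at most $4/|\zeta|$ when $|\zeta|\ge2$. Therefore $|1-q(z)|\le\min\{2,4k/|\zeta|\}$. Since $|z|=|\zeta|^\eta$ and $\eta<1$,
$$|z(1-q(z))|\le2(2k)^\eta\le4k^\eta .$$
Lemma 2, applied to $z(1-q(z))$, gives (9).

By (8), vectors with $\|v_i\|_B=0$ can be discarded. Let $y_i=\|v_i\|_B$ and $\Gamma_{il}=(Bv_l,v_i)/(y_iy_l)$. Then $\Gamma$ is triangular and $\varphi$-sectorial, its diagonal entries have moduli in $[1,\sec\varphi]$, and $\|\sum_iv_i\|_B=\|y\|_\Gamma$. The upper estimate follows from (9).

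The inverse $\Gamma^{-1}$ is also $\varphi$-sectorial, so $\|\Gamma^{-1}\|\le10k^\eta$. By (8),
$$\|y\|^2=(\Gamma\Gamma^{-1}y,y)\le\sec\varphi\,\|\Gamma^{-1}y\|_\Gamma\|y\|_\Gamma\le\sec\varphi\,\|\Gamma^{-1}\|^{1/2}\|y\|\,\|y\|_\Gamma,$$
which is the lower estimate. □

Let $e_t=A^{-1}b-x_t$. The proof below tests the preconditioners on an average of the residuals, an idea that goes back to the analysis of CG-type methods by Nemirovsky and Yudin [14]. The difficulty here is that each preconditioner sees different residuals.

**Theorem 2** *Let $A$ be $\varphi$-sectorial with $E=\mathcal H(A)$ positive definite. Let $P_1,\dots,P_m$ be $\psi$-sectorial, with*
$$\mathcal H(P_j)\preceq E^{-1}\quad(1\le j\le m),\qquad\frac1m\sum_{j=1}^m\mathcal H(P_j)\succeq\frac1\kappa E^{-1}. \tag{10}$$
*Put $\eta=2\varphi/\pi$, $\nu=2\psi/\pi$ and*
$$\beta_{\rm s}=\frac1{2-\eta-\max\{\eta,\nu\}},\qquad\beta_{\rm r}=\frac1{2-\eta-\nu}.$$
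*Then the Galerkin variant satisfies $\|e_t\|_A\le\sec\varphi\,\|e_s\|_A$ for $t\ge s$. Moreover, with $C$ depending only on $\varphi$ and $\psi$:*

*(a) any $k$ consecutive sweeps, leading from time $s$ to time $s'$, give*
$$\|e_{s'}\|_A^2\le C\kappa\,k^{-1/\beta_{\rm s}}\|e_s\|_A^2;$$

*(b) in random order,*
$$\mathbb E\|e_{s+N}\|_A^2\le Cm\kappa\,N^{-1/\beta_{\rm r}}\,\mathbb E\|e_s\|_A^2;$$

*(c) if the second condition in (10) is replaced by $\mathcal H(P_j)\succeq E^{-1}/\kappa$ for one index $j$, then (a) holds with $\beta_{\rm r}$ in place of $\beta_{\rm s}$.*

*Hence, under (10), a reduction by $\varepsilon$ takes $O(\kappa^{\beta_{\rm s}}\log\varepsilon^{-1})$ sweeps, or $O((m\kappa)^{\beta_{\rm r}}\log\varepsilon^{-1})$ random steps in mean square.*

*Proof* Replace $A,P_j,x,b$ by $E^{-1/2}AE^{-1/2}$, $E^{1/2}P_jE^{1/2}$, $E^{1/2}x$, $E^{-1/2}b$. This preserves the iteration and the hypotheses, so we may assume $E=I$. Then
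$$\|v\|_A=\|v\|\le\|Av\|\le\sec\varphi\,\|v\|,\qquad\|v\|_{P_j}\le\|v\|.$$
Fix a time interval $[s,s']$ and put $R=\|e_s\|$. We first establish three estimates.

*Averages control the final error.* For $t\le s'$ we have $e_t-e_{s'}\in V_{s'}$, and $Ae_{s'}\perp V_{s'}$. So every convex combination $\bar e$ of such errors satisfies $(Ae_{s'},\bar e)=(Ae_{s'},e_{s'})$, whence $\|e_{s'}\|\le\sec\varphi\,\|\bar e\|$. Taking $\bar e=e_s$ proves the first assertion. With $\bar r=A\bar e$, (10) gives
$$\|e_{s'}\|^2\le C\|\bar r\|^2\le\frac{C\kappa}{m}\sum_{j=1}^m\|\bar r\|_{P_j}^2 . \tag{11}$$

*The increments are nearly orthogonal.* Let $s=\tau_0\le\dots\le\tau_p=s'$ and $w_l=e_{\tau_{l-1}}-e_{\tau_l}$. Then $w_l\in V_{\tau_l}$ and $Aw_l\perp V_{\tau_{l-1}}$, so $(Aw_l,w_i)=0$ for $i<l$. Also $\|\sum_lw_l\|\le(1+\sec\varphi)R$. The two halves of Lemma 3 give, for every $L\subset\{1,\dots,p\}$,
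$$\sum_{l=1}^p\|w_l\|^2\le Cp^{\eta}R^2,\qquad\Big\|\sum_{l\in L}w_l\Big\|^2\le Cp^{2\eta}R^2 . \tag{12}$$

*Each preconditioner is small on the sum of its own residuals.* If $j(t)=j$, then $(P_jr_t,r_l)=0$ for all $l>t$. In particular $\|r_t\|_{P_j}^2=\operatorname{Re}(P_jr_t,r_t-r_{t+1})$. Hence (8) and Lemma 3 show that, for any set $J$ of times at which $P_j$ is used,
$$\|r_t\|_{P_j}\le C\|e_t-e_{t+1}\|\quad(t\in J),\qquad\Big\|\sum_{t\in J}r_t\Big\|_{P_j}^2\le C|J|^{\nu}\sum_{t\in J}\|r_t\|_{P_j}^2 . \tag{13}$$

(a) and (c). Fix $j$ and take $s_i,t_i$ as in the proof of Theorem 1. Apply (12) to the partition formed by the points $s_i$, $t_i$ and $t_i+1$, for which $p=3k$. With (13) we obtain
$$\Big\|\sum_{i=1}^kr_{t_i}\Big\|_{P_j}^2\le Ck^{\eta+\nu}R^2,\qquad\Big\|\sum_{i=1}^k(r_{t_i}-r_{s_i})\Big\|_{P_j}^2\le Ck^{2\eta}R^2 . \tag{14}$$
The average $\bar r=k^{-1}\sum_{i=1}^kr_{s_i}$ does not depend on $j$. By (14), $\|\bar r\|_{P_j}^2\le Ck^{-1/\beta_{\rm s}}R^2$ for every $j$, and (11) proves (a). For (c), take $\bar r=k^{-1}\sum_ir_{t_i}$ for the given $j$. Then combine $\|\bar r\|^2\le\kappa\|\bar r\|_{P_j}^2$ with the first inequalities of (11) and (14).

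(b) Let $s'=s+N$, and let all sums over $t$ run over $[s,s')$. Put $\bar r=N^{-1}\sum_tr_t$, and let $\chi_{tj}$ be the indicator of the event $j(t)=j$. Then
$$\frac Nm\,\bar r=\sum_t\chi_{tj}r_t-M_j,\qquad M_j=\sum_t\Big(\chi_{tj}-\frac1m\Big)r_t .$$
Since $r_t$ depends only on $j(0),\dots,j(t-1)$, the terms of $M_j$ are martingale differences. Therefore
$$\mathbb E\|M_j\|_{P_j}^2\le\frac1m\sum_t\mathbb E\|r_t\|_{P_j}^2=\mathbb E\sum_t\chi_{tj}\|r_t\|_{P_j}^2 .$$
Now use (13), sum over $j$, and apply (12) to the partition into single steps:
$$\frac{N^2}{m^2}\sum_j\mathbb E\|\bar r\|_{P_j}^2\le CN^{\nu}\,\mathbb E\sum_t\|e_t-e_{t+1}\|^2\le CN^{\eta+\nu}\,\mathbb ER^2 .$$
Substitution in (11) proves (b). The iteration counts follow by repetition, as before. □

**Corollary 1** *Let $A$ have the form (2). Let the $P_j$ be real symmetric positive semi-definite and satisfy (10) with $E=W+T$. Then the Galerkin variant reduces the $(W+T)$-norm of the error by $\varepsilon$ in $O(\kappa\log\varepsilon^{-1})$ sweeps, or in $O((m\kappa)^{2/3}\log\varepsilon^{-1})$ random steps in mean square.*

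*Proof* Multiplying (1) by $1-\iota$ does not change the iterates, and $(1-\iota)A=(W+T)+\iota(T-W)$ is $\pi/4$-sectorial. Apply Theorem 2 with $\eta=\frac12$ and $\nu=0$. □

This includes the real subdomain solves $P_j=R_j^T(R_jER_j^T)^{-1}R_j$, where $R_j$ restricts to a subset of the unknowns and the subsets cover all unknowns. For a proper subset, $P_j$ is singular and cannot solve (1) alone.

**Corollary 2** *Let $A$ have the form (2), let $\alpha>0$, and use the preconditioners (4) alternately. Let $\kappa_j$ be the ratio of the extreme eigenvalues of $P_j(W+T)$. Then the Galerkin variant reduces the $(W+T)$-norm of the error by $\varepsilon$ in*
$$O\big(\min\{\kappa_1,\kappa_2\}^{2/3}\log\varepsilon^{-1}\big)$$
*steps. If $WT=TW$, the same count holds for the residual of the MR variant.*

*Proof* The first statement is Theorem 2(c), after the rotation used in Corollary 1 and a scaling of the $P_j$. In the variable $Ax$, the MR variant is the Galerkin variant for the matrix $I$ with preconditioners $G_j$. If $WT=TW$, then $(1-\iota)G_j$ is normal and $\pi/4$-sectorial, with Hermitian part $(W+T)P_j$. So Theorem 2(c) applies with $\eta=0$ and $\nu=\frac12$. □

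For instance, $T\preceq cW$ and $\alpha\le c\lambda_{\min}(W)$ imply $\kappa_1\le(1+c)^2$. The Galerkin count then depends only on $c$ and $\varepsilon$, whether or not $W$ and $T$ commute. We do not claim that Corollary 2 always improves on optimally tuned MHSS.

**Remark 3** For $\varphi=\psi=0$, Theorem 2 gives $O(\sqrt\kappa)$ sweeps or $O(\sqrt{m\kappa})$ random steps per digit. The latter is the order of accelerated coordinate descent [15], obtained here without parameters. In general $\beta_{\rm r}=\pi/\theta$ with $\theta=2(\pi-\varphi-\psi)$. This is the exponent found by Chen et al. [7] for matrices whose eigenvalues avoid a sector of angle $\theta$. Their bound for nonnormal matrices contains the eigenvector condition number, whereas Theorem 2 contains no such factor. It applies even when $\varphi+\psi>\pi/2$, where the eigenvalues of $P_jA$ need not lie in any half-plane bounded by a line through the origin.

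## 4 Worst-case examples

We now give four examples, solved exactly, which prove the following theorem. *Alternating order* means $j(t)=1$ for even $t$ and $j(t)=2$ for odd $t$.

**Theorem 3** *Fix $\varphi,\psi\in[0,\pi/2)$. There is a constant $C$ such that the following holds for all sufficiently large $\kappa$ and all $N$. In each case below there is a finite-dimensional problem with $m=2$, satisfying the stated hypothesis, on which each of the first $N$ steps multiplies the norm estimated in Section 3 by exactly $1-h$:*

*(i) MR variant under (5), every order: $h\le C/\kappa$;*

*(ii) MR variant under (5), alternating order: $h\le C/(\kappa\log\kappa)$;*

*(iii) Galerkin variant under the hypotheses of Theorem 2, every order: $h\le C\kappa^{-\beta_{\rm r}}$;*

*(iv) Galerkin variant under the hypotheses of Theorem 2, alternating order: $h\le C\kappa^{-\beta_{\rm s}}$.*

*For $\varphi=\pi/4$ and $\psi=0$, the problems in (iii) and (iv) can be chosen within the class of Corollary 1.*

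*Proof* All four examples come from one construction. Let $0<h\le\frac12$ and $\rho=1-h$. We work first in the Hardy space $H^2$ of the unit disc, and integrals without limits are means over the unit circle.

Let $a$ be analytic and nonzero near the closed disc, with $|\arg a|\le\varphi$ on the disc. Let $A$ be multiplication by $a$, and put
$$f=\frac a{1-\rho z},\qquad w=\frac{|a|}{|1-\rho z|^2},\qquad e_t=\frac{(\rho z)^t}{1-\rho z},\qquad r_t=Ae_t=\rho^tz^tf .$$
Every element of $H^2$ is uniquely of the form $fu$ with $u\in H^2$. So bounded sesquilinear forms $p_j$ define operators $P_j$ by $(P_j(fu),fu')=p_j(u,u')$. Suppose that
$$p_{j(t)}(z^t,z^l)=0\quad(l>t),\qquad p_{j(t)}(z^t,z^t)\ne0 . \tag{15}$$
Then $P_{j(t)}r_t$ is orthogonal to $fz^{t+1}H^2=z^{t+1}H^2$ but not to $r_t$. It is therefore a polynomial of degree exactly $t$.

Start the Galerkin variant with error $e_0$. The difference $e_0-e_t$ is a polynomial of degree less than $t$, and $r_t$ is orthogonal to all such polynomials. By induction, $V_t$ is the space of these polynomials and the $t$-th error is $e_t$. Hence
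$$\|e_t\|_A=\rho^t\|e_0\|_A .$$
When $a=1$ we have $A=I$, and the two variants coincide.

The congruence used for (8) shows that $\cos^2\varphi\,E^{-1}\preceq\mathcal H(A^{-1})\preceq E^{-1}$. Consequently
$$\cos\varphi\int w|u|^2\le(E^{-1}(fu),fu)\le\sec^2\varphi\int w|u|^2 . \tag{16}$$
So (5) and (10) can be checked by comparing the forms $p_j$ with the weight $w$. For $a=1$ we have exactly $\|fu\|^2=\int w|u|^2$, and $w\ge\frac14$.

To obtain matrices, transform to $E=I$. Then compress $A$ and the $P_j$ to the span of the vectors $e_t,r_t,P_jr_t$ with $t\le N$ and $j=1,2$. This preserves sectoriality, (5), (10) and the first $N$ steps.

Below, $\Pi_1u$ is the odd part of $u$ and $\Pi_2u$ is its even part. Thus $\Pi_{j(t)}z^t=0$ in alternating order. We also use
$$K_s=\frac{1+s\bar z}{1-s\bar z},\qquad\operatorname{Re}K_s=\frac{1-s^2}{|1-sz|^2}\qquad(0\le s<1,\ |z|=1).$$

**Example 1** Let $a=1$ and $p_1(u,u')=p_2(u,u')=\int K_\rho u\overline{u'}$. The function $K_\rho$ is a power series in $\bar z$ with constant term $1$, so (15) holds in every order. Moreover $|K_\rho|\le4w$ and $\operatorname{Re}K_\rho\ge hw$. After division by $4$, (5) holds with $h=4/\kappa$. This proves (i).

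**Example 2** Let $a=1$ and
$$v=\int_0^\rho\operatorname{Re}K_s\,\frac{ds}{1-s},\qquad g=1+\int_0^\rho(K_\rho-K_s)\frac{ds}{1-s},\qquad p_j(u,u')=\int(gu+2v\,\Pi_ju)\overline{u'} .$$
Since
$$K_\rho-K_s=\frac{2(\rho-s)\bar z}{(1-\rho\bar z)(1-s\bar z)},$$
$g$ is a power series in $\bar z$ with constant term $1$. Thus (15) holds in alternating order.

For $0\le s\le\rho$ we have $|1-sz|\ge\max\{1-s,\frac12|1-\rho z|\}$. It follows that
$$|g|\le1+4w\le8w,\qquad 0\le v\le\int_0^\infty\frac{2\,dx}{\max\{x,\frac12|1-\rho z|\}^2}=8\sqrt w .$$
Together with $\|\Pi_ju\|\le\|u\|\le2\|fu\|$, this gives $\|P_j\|\le40$. On the other hand,
$$\tfrac12\operatorname{Re}\big(p_1(u,u)+p_2(u,u)\big)=\int(\operatorname{Re}g+v)|u|^2=\int\Big(1+\log\frac1h\,\operatorname{Re}K_\rho\Big)|u|^2\ge h\log\frac1h\;\|fu\|^2 .$$
After division by $40$, (5) holds as soon as $h\log(1/h)\ge40/\kappa$. For large $\kappa$ we may take $h=80/(\kappa\log\kappa)$. This proves (ii).

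**Example 3** Let $a=(1-\rho z)^\eta$, $g=(1-\rho\bar z)^{-\nu}$ and $p_1(u,u')=p_2(u,u')=\int gu\overline{u'}$. Then $|\arg a|\le\varphi$, $|\arg g|\le\psi$, and (15) holds in every order. Furthermore $\cos\psi\,|g|\le\operatorname{Re}g\le|g|$ and
$$|g|/w=|1-\rho z|^{2-\eta-\nu}\in[h^{1/\beta_{\rm r}},4].$$
By (16), after scaling, (10) holds with $h=C\kappa^{-\beta_{\rm r}}$. This proves (iii), and also (iv) when $\nu\ge\eta$.

**Example 4** For $\nu<\eta$ we use a weight that is small at one point of the circle and large at the opposite point. Weights of this kind were used for conditional bases by Spijker, Tracogna and Welfert [19]. Let
$$a=\Big(\frac{1-\rho z}{1+\rho z}\Big)^{\eta},\qquad v=|1-\rho^2z^2|^{-\eta},\qquad p_j(u,u')=\int u\overline{u'}+\int v\,\Pi_ju\,\overline{\Pi_ju'} .$$
The fraction has positive real part, so $|\arg a|<\varphi$. The forms are Hermitian positive definite and satisfy (15) in alternating order. Since $v$ is even,
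$$\int v|u|^2=\int v|\Pi_1u|^2+\int v|\Pi_2u|^2 .$$
Also $v\ge\frac12$ and $v/w=|1-\rho z|^{2-2\eta}\in[h^{2-2\eta},4]$. Hence
$$p_j(u,u)\le12\int w|u|^2,\qquad p_1(u,u)+p_2(u,u)\ge h^{2-2\eta}\int w|u|^2 .$$
By (16), after scaling, (10) holds with $h=C\kappa^{-1/(2-2\eta)}=C\kappa^{-\beta_{\rm s}}$. This completes (iv).

Finally, let $\varphi=\pi/4$ and $\psi=0$. In Examples 3 and 4 we have $\max|\arg a|<\pi/4$. So the compressed matrix is $A=I+\iota S$ with $S$ Hermitian and $\|S\|<1$, and the $P_j$ are Hermitian. Thus
$$\tfrac12(1+\iota)A=W+\iota T,\qquad W=\tfrac12(I-S),\quad T=\tfrac12(I+S),$$
where $W$ and $T$ are Hermitian positive definite and $W+T=I$. Replace each $X\in\{W,T,P_1,P_2\}$ by the real symmetric matrix
$$\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}=U(X\oplus\bar X)U^*,$$
where real and imaginary parts are taken entrywise and the unitary $U$ does not depend on $X$. The inequalities (10) are preserved, and the initial error $U(e_0\oplus0)$ reproduces the same iteration. □

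Table 1 summarizes Theorems 1–3.

**Table 1** Exact worst-case order, as $\kappa\to\infty$, of the number of steps per digit for $m=2$

| Setting | Alternating order | Random order (mean square) |
|---|---|---|
| MR, arbitrary matrices satisfying (5) | $\kappa\log\kappa$ | $\kappa$ |
| Galerkin, sectorial matrices satisfying (10) | $\kappa^{\beta_{\rm s}}$ | $\kappa^{\beta_{\rm r}}$ |
| Galerkin, class of Corollary 1 | $\kappa$ | $\kappa^{2/3}$ |
| Galerkin, $\varphi=\psi=0$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

## 5 Conclusions

Convergence of the MRMHSS method from every initial guess is decided by the joint field of values of its two preconditioned matrices. Under the same condition, for any finite family of preconditioners, joint minimization lowers the worst-case order from $\kappa^2$ to $\kappa\log\kappa$. Random order lowers it to $\kappa$ in mean square, even with bounded memory.

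For sectorial matrices and preconditioners satisfying (10), the Galerkin variant has the exact exponents $\beta_{\rm s}$ for sweeps and $\beta_{\rm r}$ for random order. They differ precisely when the sector of the matrix is wider than that of the preconditioners, as happens for complex symmetric systems with real preconditioners.

The sharpness statements concern the dependence on $\kappa$ over the stated classes. We have not shown that the dependence on $m$ is optimal, or that the worst cases occur for the particular pair (4).

## References

1. Axelsson, O., Vassilevski, P.S.: A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning. SIAM J. Matrix Anal. Appl. **12**, 625–644 (1991)
2. Bai, Z.-Z., Benzi, M., Chen, F.: Modified HSS iteration methods for a class of complex symmetric linear systems. Computing **87**, 93–111 (2010)
3. Bai, Z.-Z., Golub, G.H., Ng, M.K.: Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl. **24**, 603–626 (2003)
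4. Beckermann, B., Goreinov, S.A., Tyrtyshnikov, E.E.: Some remarks on the Elman estimate for GMRES. SIAM J. Matrix Anal. Appl. **27**, 772–778 (2005)
5. Beik, F.P.A., Benzi, M., Najafi-Kalyani, M.: Accelerating iterative solvers via a two-dimensional minimum residual technique. arXiv:2303.12473 (2023)
6. Bridson, R., Greif, C.: A multipreconditioned conjugate gradient algorithm. SIAM J. Matrix Anal. Appl. **27**, 1056–1068 (2006)
7. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
8. Crouzeix, M., Palencia, C.: The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl. **38**, 649–655 (2017)
9. Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. **20**, 345–357 (1983)
10. Feischl, M.: Inf-sup stability implies quasi-orthogonality. Math. Comp. **91**, 2059–2094 (2022)
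11. Greif, C., Rees, T., Szyld, D.B.: GMRES with multiple preconditioners. SeMA J. **74**, 213–231 (2017)
12. Güttel, S., Nyman, L.: An Elman-type bound for flexible GMRES. arXiv:2612.06045 (2026)
13. Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. **29**, 1267–1280 (2007)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Nesterov, Yu.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. **22**, 341–362 (2012)
16. Notay, Y.: Flexible conjugate gradients. SIAM J. Sci. Comput. **22**, 1444–1460 (2000)
17. Oswald, P.: On the convergence rate of SOR: a worst case estimate. Computing **52**, 245–255 (1994)
18. Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)
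19. Spijker, M.N., Tracogna, S., Welfert, B.D.: About the sharpness of the stability estimates in the Kreiss matrix theorem. Math. Comp. **72**, 697–713 (2003)
20. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
21. Yang, A.-L., Cao, Y., Wu, Y.-J.: Minimum residual Hermitian and skew-Hermitian splitting iteration method for non-Hermitian positive definite linear systems. BIT Numer. Math. **59**, 299–319 (2019)
22. Zhang, W.-H., Yang, A.-L., Wu, Y.-J.: Minimum residual modified HSS iteration method for a class of complex symmetric linear systems. Numer. Algor. **86**, 1543–1559 (2021)
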